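\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}

\title{\textbf{Short Proofs of Complexity-Adaptive Regret Bounds\\ for Stochastic Linear Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the \emph{model selection} guarantees of Ghosh, Sankararaman and Ramchandran for stochastic linear bandits. Their main result on dimension states that the algorithm \texttt{ALB-Dim} has regret $\widetilde O(d^*\sqrt T)$, plus a term independent of $T$, without knowing the sparsity $d^*$. We give a short proof for the same algorithm, with no loss in any constant. One application of Jensen's inequality replaces the random-design regression theorem used in the original, and no eigenvalue has to be estimated. Their other guarantee is a regret of $\widetilde O((1+\|\theta^*\|)(\sqrt K+\sqrt d)\sqrt T)$ when the norm $\|\theta^*\|$ is unknown. We show that it is false for their algorithm \texttt{ALB-Norm}, and we prove it from first principles for an algorithm that never estimates the norm.
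\end{abstract}

\section{Introduction}

A bandit algorithm performs model selection if its regret is governed by the complexity of the true parameter $\theta^*$, although that complexity is not among its inputs. Ghosh, Sankararaman and Ramchandran \cite{GSR} study two measures of complexity. For $K$ arms with mean rewards $\mu_a+\langle\alpha_{a,t},\theta^*\rangle$, the measure is $\|\theta^*\|$ (their Theorem 1). For linear bandits on the unit ball, it is the number $d^*$ of non-zero coordinates of $\theta^*$ (their Theorem 2, headed ``Main Result'').

Our target is their Theorem 2. We also treat Theorem 1, which cannot be proved as stated, and we number our two theorems to match. We do not treat their extension of Theorem 2 to finitely many arms.

\subsection{Our Contributions}

\textbf{1. Dimension Adaptation without Matrix Concentration} - The error in one coordinate of a least squares estimate has a Chernoff bound that is a \emph{convex} function of the Gram matrix. We may therefore replace the exploration arms by Gaussian vectors, for which the bound has a closed form. The theorem then follows from a union bound and a geometric sum. The only bandit result we quote is the regret bound of the subroutine OFUL in known dimension.

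\vspace{2mm}
\noindent\textbf{2. Norm Adaptation without Norm Estimation} - We exhibit a noiseless two-armed instance on which the claimed bound for \texttt{ALB-Norm} fails. We then obtain that bound from \texttt{SupLinUCB} with ridge parameter $1/t$. Ignoring the bias of ridge regression costs only $O((\sqrt K+\|\theta^*\|)\sqrt T)$, which the bound allows. This removes the initial exploration, the epochs and the recursion for the norm estimates.

\section{Related Work}

The closest proof of Theorem 2 that we know is the one in \cite{GSR}; the same authors return to \texttt{ALB-Dim} in \cite{GSR2}. We keep its outline, which the algorithm dictates: locate the support, then add up the regret of OFUL \cite{APS} over phases. The probabilistic work in \cite{GSR} is done by an imported $\ell_\infty$ bound for least squares, of the kind proved by Krikheli and Leshem \cite{KL}. That analysis first controls the smallest eigenvalue of the Gram matrix and then bounds the noise terms separately. Lemma~\ref{lem:ls} replaces all of it. Its ingredients are classical: the residual formula for a regression coefficient, the chi-square law of a Gaussian residual, and the comparison of spherical and Gaussian vectors by averaging over the radius.

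The proof of Theorem 1 in \cite{GSR} imports confidence and regret bounds from \cite{CMB}. Our replacement is assembled from known ideas. Splitting the data into levels is due to Auer \cite{Auer}, and its ridge version \texttt{SupLinUCB} to Chu et al.\ \cite{Chu}. Bounding regret through the sizes of the levels follows Li, Wang and Zhou \cite{LWZ}. Takemura et al.\ \cite{Tak} showed that such algorithms tolerate an unknown bias. A decaying ridge parameter was used by Gales, Sethuraman and Jun \cite{GSJ} to make OFUL independent of the norm. Their bound is linear in the dimension, which here would give $K+d$ in place of $\sqrt K+\sqrt d$.

\section{Norm as a Measure of Complexity}

\subsection{Problem Formulation}

In round $t$ the player sees contexts $\alpha_{1,t},\dots,\alpha_{K,t}\in\real^d$ and selects an arm $A_t$. Arm $a$ has mean reward $g_t(a)=\mu_a+\langle\alpha_{a,t},\theta^*\rangle$, where $\mu_a\in[-1,1]$. The regret is $R(T)=\sum_{t\le T}[\max_a g_t(a)-g_t(A_t)]$. Throughout the paper the reward noise is i.i.d.\ and $\sigma$-sub-Gaussian, meaning $\E e^{\lambda\eta}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, with $\sigma>0$ known.

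Contexts are drawn independently of the past. They have norm at most $1$, as in the model of \cite{CMB} that \cite{GSR} adopts. Those papers also require centered contexts with covariance bounded below. Our counterexample meets these requirements, and our upper bound does not need them.

\subsection{The \texttt{ALB-Norm} Algorithm and its Replacement}

After $2\tau+K$ initial rounds, \texttt{ALB-Norm} runs epochs of lengths $T_1,2T_1,4T_1,\dots$. Each epoch restarts from one stored reward per arm, and plays an arm maximizing
\begin{equation}\label{eq:index}
\bar g_a+\mathrm{bonus}(N_a)+\max_{\theta\in\mathcal C}\langle\alpha_{a,t},\theta\rangle .
\end{equation}
Here $\bar g_a$ is the average of the $N_a$ rewards seen from arm $a$, the bonus decreases in $N_a$, and $\mathcal C$ is a confidence ball. For $T_1$ large enough, Theorem 1 of \cite{GSR} asserts that, with probability at least $1-18\delta_1-\delta_s$,
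\begin{equation}\label{eq:claim}
R(T)\le C_1(2\tau+K)\|\theta^*\|+C(\|\theta^*\|+1)(\sqrt K+\sqrt d)\sqrt T\,\ln(KT_1/\delta_1)\ln(T/T_1).
\end{equation}
However, $\bar g_a$ need not converge to $\mu_a$: a centered context is no longer centered given that its arm was selected.

\begin{proposition}\label{prop:counter}
Let $K=2$, $d=1$, $\theta^*=1$ and $(\mu_1,\mu_2)=(1/3,0)$. Let the noise be zero and the contexts be independent uniform signs. Fix $\tau$, and let $T\to\infty$ through horizons at which an epoch ends, where $T_1$ may depend on $T$. Then \texttt{ALB-Norm} satisfies $\Prob[R(T)\le r(T)]\to0$ for every function $r(T)=o(T)$.
\end{proposition}

On this instance the initial norm estimate is bounded, so the hypotheses of \cite[Theorem 1]{GSR} hold with $T_1$ of order $\ln T$. That theorem is therefore false, and the algorithm has to change.

\paragraph{The replacement.} Put $z_{a,t}=(e_a,\alpha_{a,t})\in\real^{K+d}$ and $w=(\mu,\theta^*)$, so that $g_t(a)=\langle z_{a,t},w\rangle$. Let $\beta_t=\sigma\sqrt{2\ln(4Kt^3/\delta)}$. Each level $s=0,1,2,\dots$ has its own data set, initially empty. Round $t$ starts at $s=0$ with candidates $B_0=\{1,\dots,K\}$.
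\begin{enumerate}
\item Let $Z$ have as rows the features stored at level $s$, and let $y$ list their rewards. Compute
\[
V=t^{-1}I+Z^\top Z,\qquad \hat g(a)=z_{a,t}^\top V^{-1}Z^\top y,\qquad u(a)=(z_{a,t}^\top V^{-1}z_{a,t})^{1/2}.
\]
\item If some $a\in B_s$ has $u(a)\ge2^{-s}$, play the first such arm, store its feature and reward at level $s$, and end the round.
\item Otherwise move to level $s+1$ with $B_{s+1}=\{a\in B_s:\hat g(a)\ge\max_{B_s}\hat g-2\beta_t2^{-s}\}$.
\end{enumerate}
An empty level has $u(a)\ge1$, so round $t$ ends at some level $s<t$.

\subsection{Regret Guarantee}

\begin{theorem}\label{thm:norm}
Let $\delta\in(0,1)$ and $H=2(K+d)\ln(1+T^2)$. With probability at least $1-\delta$, for all $T$, the replacement algorithm satisfies
\[
R(T)\le(2+2\|\theta^*\|+32\beta_T)\sqrt{HT}+8(\sqrt K+\|\theta^*\|)\sqrt T .
\]
\end{theorem}

\begin{remark}
Take $\delta=\delta_1$. For $T\ge2T_1\ge4$ we have $\ln(KT/\delta)\le3\ln(KT_1/\delta)\ln(T/T_1)$, so Theorem~\ref{thm:norm} gives \eqref{eq:claim} with $C$ depending only on $\sigma$. Some such restriction on $T$ is implicit in \eqref{eq:claim}, whose last factor vanishes at $T=T_1$.
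\end{remark}

\section{Dimension as a Measure of Complexity}

The arms now form the unit ball of $\real^d$. Arm $x$ has mean reward $\langle x,\theta^*\rangle$, where $\|\theta^*\|\le1$. The regret is $R_T=\sum_{t\le T}(\|\theta^*\|-\langle x_t,\theta^*\rangle)$, and each term is at most $2$. We assume $\theta^*\ne0$, since otherwise there is no regret. Let $S$ be the support of $\theta^*$, and put $d^*=|S|$ and $\gamma=\min_{j\in S}|\theta^*_j|$. None of these is known to the player.

\subsection{The \texttt{ALB-Dim} Algorithm}

The inputs are $\delta\in(0,1)$ and an integer $T_0$. Write $m=\lceil\sqrt{T_0}\rceil$ and $h_i=2^{-i-1}$. Starting from $\widehat\theta_0=(1,\dots,1)$, phase $i=0,1,\dots$ has three steps.\footnote{This is Algorithm 2 of \cite{GSR}, with the threshold given in its line 5; the accompanying prose doubles that threshold. The OFUL block has length $25^iT_0$ in the prose, while in the pseudo-code it runs between times $25^{i-1}T_0$ and $25^iT_0$. Exploration is on the ball in the algorithm and on the sphere in its analysis. Our proof covers both schedules and both distributions verbatim.}
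\begin{enumerate}
\item Run a fresh copy of OFUL for $25^iT_0$ rounds, with failure probability $\delta/2^i$, on the coordinates $\mathcal D_i=\{j:|\widehat\theta_{i,j}|\ge h_i\}$.
\item Play $5^im$ independent uniformly random arms.
\item Let $\widehat\theta_{i+1}$ be the least squares estimate from all random arms played so far.
\end{enumerate}

\subsection{Main Result}

Let $L=\ln(2d/\delta)$. Both eigenvalues in Equation (1) of \cite{GSR} equal $1/d$, so that equation reads
\[
\sqrt{T_0}\ge L\max\{32\sigma^2d^2,\ \tfrac{28}{3}(d^2+1)\}.
\]
We need only the weaker condition
\begin{equation}\label{eq:T0}
\sqrt{T_0}\ge L\max\{32\sigma^2d\min(d,4),\ 18d\}.
\end{equation}

\begin{theorem}\label{thm:dim}
Assume \eqref{eq:T0}. With probability at least $1-\delta$, for all $T>25T_0$, \texttt{ALB-Dim} satisfies
\[
R_T\le\frac{50\,T_0}{\gamma^{4.65}}+(5+9F)\sqrt T,
\]
where
\[
F=4\sqrt{d^*\ln\Big(1+\frac{25T}{d^*}\Big)}\left(1+\sigma\sqrt{2\ln\frac{T}{T_0\delta}+d^*\ln\Big(1+\frac{25T}{d^*}\Big)}\right).
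\]
For $T\le25T_0$ the first term alone suffices, because $R_T\le2T$.
\end{theorem}

Taking the least $T_0$ allowed by \eqref{eq:T0} gives the following.

\begin{corollary}\label{cor:dim}
For fixed $\sigma$ and this $T_0$, with probability at least $1-\delta$,
\[
R_T=O\big(d^2\gamma^{-4.65}\ln^2(2d/\delta)\big)+\widetilde O(d^*\sqrt T).
\]
\end{corollary}

\noindent\textbf{Discussion - } Theorem 2 of \cite{GSR} is the same inequality for a single $T$, with $25+25F$ in place of $5+9F$. It therefore follows from Theorem~\ref{thm:dim}. Corollary~\ref{cor:dim} is the rate announced in \cite[Corollary 1]{GSR}. The weaker condition \eqref{eq:T0} matters for it, since the original condition makes $T_0$ of order $d^4L^2$.

\section{Conclusion}

Adaptation to sparsity on the unit ball needs only a Gaussian comparison beyond the guarantee of the base algorithm. Adaptation to the norm, at the rate \eqref{eq:claim}, needs no model selection step at all. Our comparison uses the rotational symmetry of the exploration arms, and it would be interesting to find an equally short argument for general feature distributions.

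\appendix
\section*{Appendix}
\section{Proofs of the Main Results}

The three subsections are independent of one another.

\subsection{Proof of Proposition~\ref{prop:counter}}

The last epoch has length $n\ge(T-2\tau-2)/2$. By Hoeffding's inequality and a union bound, with probability tending to one, each of the four context pairs has frequency within $n^{-1/4}$ of $1/4$ in every prefix of that epoch of length at least $n/3$. Suppose that this holds and that $R(T)\le r(T)$. A suboptimal play costs at least $1/3$, so all but $o(n)$ plays are optimal.

Arm 2 is optimal only for the pair $(-1,1)$, where it pays $1$. On the other three pairs arm 1 pays $4/3$, $4/3$ and $-2/3$. Hence, uniformly over the second half of the epoch,
\[
\bar g_1=\tfrac23+o(1),\qquad \bar g_2=1+o(1),\qquad N_2<N_1 .
\]
When the two contexts are equal, the last term of \eqref{eq:index} is the same for both arms. Arm 2 has the larger average and the larger bonus, so it is played, at a cost of $1/3$. This happens $n/4-o(n)$ times, which contradicts $R(T)\le r(T)$ for large $T$. \qed

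\subsection{Proof of Theorem~\ref{thm:norm}}

\paragraph{Confidence bounds.} Give each level its own independent copy of the noise, which leaves the law of the process unchanged. Fix $t,s,a$, and condition on all contexts and on the noise of the levels below $s$. This determines the features stored at level $s$. Indeed, by induction on $s$, the lower levels determine which rounds reach level $s$ and with which candidates, and Step 2 does not look at rewards. So $Z$ is fixed and its noise vector $\eta$ still has independent entries. Now
\[
\hat g(a)-g_t(a)=z_{a,t}^\top V^{-1}Z^\top\eta-t^{-1}z_{a,t}^\top V^{-1}w .
\]
The first term is $\sigma u(a)$-sub-Gaussian, because $Z^\top Z\preceq V$. The second is at most $b_tu(a)$ in absolute value, where $b_t=\|w\|/\sqrt t$, because $V^{-1}\preceq tI$. Thus, except with probability $\sum_t 2tKe^{-\beta_t^2/(2\sigma^2)}<\delta$,
\[
|\hat g(a)-g_t(a)|\le(\beta_t+b_t)u(a)\qquad\text{for all $t$, all $s<t$ and all $a$.}
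\]

\paragraph{Regret of one round.} Let $M_s=\max_{B_s}g_t$. If round $t$ passes level $s$, every estimate on $B_s$ is accurate to within $(\beta_t+b_t)2^{-s}$. Every survivor then has mean at least $M_s-(4\beta_t+2b_t)2^{-s}$. Moreover $M_{s+1}\ge M_s-2b_t2^{-s}$, since the best arm of $B_s$ is discarded only if the estimate of some survivor exceeds its own by $2\beta_t2^{-s}$. Summing over levels, a round that ends at $s\ge1$ has regret at most $4b_t+8\beta_t2^{-s}$. A round that ends at level $0$ has regret at most $2+2\|\theta^*\|$.

\paragraph{Sizes of the levels.} Let $n_s$ rounds be stored at level $s$ by time $T$. Each of them multiplies $\det(I+TZ^\top Z)$ by at least $1+u(A_t)^2\ge1+4^{-s}\ge e^{4^{-s}/2}$. Since $\|z_{a,t}\|^2\le2\le K+d$, the AM--GM inequality bounds the final determinant by $(1+T^2)^{K+d}$. So $n_s\le\min(4^sH,T)$. It follows that $n_0\le\sqrt{HT}$ and
\[
\sum_s2^{-s}n_s\le\sum_s\min(2^sH,2^{-s}T)\le4\sqrt{HT}.
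\]
Adding $\sum_{t\le T}4b_t\le8(\sqrt K+\|\theta^*\|)\sqrt T$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}

We use the guarantee of OFUL with ridge parameter $1$ \cite[Theorem 3]{APS}. If the arms and the parameter lie in the unit ball of $\real^p$ and the failure probability is set to $\delta'$, then with probability at least $1-\delta'$, for all $\ell$, the regret after $\ell$ rounds is at most
\begin{equation}\label{eq:oful}
4\sqrt{\ell p\ln(1+\ell/p)}\,\Big(1+\sigma\sqrt{2\ln(1/\delta')+p\ln(1+\ell/p)}\Big).
\end{equation}

\begin{lemma}\label{lem:ls}
Let $\widehat\theta$ be the least squares estimate from $n\ge d$ independent arms, uniform on the unit ball or on the unit sphere. For each coordinate $j$, each sign and each $\varepsilon>0$,
\[
\Prob\big[\pm(\widehat\theta_j-\theta^*_j)\ge\varepsilon\big]\le\Big(1+\frac{\varepsilon^2}{(d+2)\sigma^2}\Big)^{-(n-d+1)/2}.
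\]
\end{lemma}

\begin{proof}
A uniform point of the ball is distributed as the first $d$ coordinates of a uniform unit vector in $\real^{d+2}$. Put $p=d+2$ for the ball and $p=d$ for the sphere. Take an $n\times p$ standard Gaussian matrix with row norms $\rho_1,\dots,\rho_n$, and let $G$ be its first $d$ columns. The matrix of arms can be realized as $X=\mathrm{diag}(\rho)^{-1}G$. It is independent of $\rho$, so $\E[G^\top G\mid X]=pX^\top X$.

For $V\succeq0$ let $f(V)=\inf\{v^\top Vv:v_j=1\}$. Then $f(X^\top X)=\|r\|^2$, where $r$ is the component of column $j$ of $X$ orthogonal to the other columns. For the same reason, $f(G^\top G)$ is chi-square with $n-d+1$ degrees of freedom. As an infimum of linear functions $f$ is concave, so $e^{-\lambda f}$ is convex for $\lambda>0$.

The normal equations give $\widehat\theta_j-\theta_j^*=\langle r,\eta\rangle/\|r\|^2$, where $\eta$ is the noise vector. Set $\lambda=\varepsilon^2/(2p\sigma^2)$. The Chernoff bound and then Jensen's inequality, both conditional on $X$, yield
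\[
\Prob\big[\pm(\widehat\theta_j-\theta^*_j)\ge\varepsilon\big]\le\E e^{-\lambda f(pX^\top X)}\le\E e^{-\lambda f(G^\top G)}=(1+2\lambda)^{-(n-d+1)/2}.\qedhere
\]
\end{proof}

\paragraph{The active coordinates.} Put $\kappa=1$ if $d\ge5$, and $\kappa=2.9$ if $d\le4$. Condition \eqref{eq:T0} gives
\[
\kappa^2m\ge88(d+2)\sigma^2L,\qquad m\ge18L,\qquad m\ge24(d-1).
\]
For $i\ge1$, the estimate $\widehat\theta_i$ uses $n=m(5^i-1)/4$ samples. Apply Lemma~\ref{lem:ls} with $\varepsilon=\kappa h_i$. The fraction in the lemma is at least $x=22L/(4^im)$, and $x\le1/3$ gives $\ln(1+x)\ge5x/6$. Hence
\[
\frac{n-d+1}{2}\ln(1+x)\ge\frac{23n}{48}\cdot\frac{5x}{6}\ge2.1\,\frac{5^i-1}{4^i}\,L\ge(i+1)L .
\]
(For the last step, check $i=1,2,3$; afterwards its left side grows by a factor of at least $5/4$ per phase.) So each one-sided deviation of size $\kappa h_i$ has probability at most $(\delta/2d)^{i+1}$.

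Let $\mathcal E$ be the event that, for all $i\ge1$, no coordinate in $S$ deviates by $\kappa h_i$ or more toward zero, and no other coordinate does so in either direction. This excludes at most $2d-1\le d^2$ deviations per phase. With $q=\delta/2$,
\[
\Prob[\mathcal E^c]\le\sum_{i\ge1}q^{i+1}=\frac{q^2}{1-q}.
\]
Let $k$ be the first phase with $3.9h_k\le\gamma$. Then $k\ge1$ and $2^k<3.9/\gamma$. On $\mathcal E$, for every $i\ge k$,
\begin{equation}\label{eq:active}
S\subseteq\mathcal D_i\qquad\text{and}\qquad|\mathcal D_i|\le4d^* .
\end{equation}
The inclusion holds because $\gamma-\kappa h_i\ge h_i$. The size bound is automatic for $d\le4$, and for $d\ge5$ we have $\mathcal D_i=S$.

\paragraph{The OFUL blocks.} Condition on any exploration data for which $\mathcal E$ holds. The OFUL blocks are then independent. By \eqref{eq:active}, those with $i\ge k$ have the optimal arm $\theta^*/\|\theta^*\|$ available. Among them, block $1$ (if $k=1$) violates \eqref{eq:oful} with probability at most $q$, and the others with total probability at most $\sum_{i\ge2}\delta/2^i=q$. So \eqref{eq:oful} and \eqref{eq:active} hold for all $i\ge k$ with probability at least
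\[
\Big(1-\frac{q^2}{1-q}\Big)(1-q)^2\ge(1-q)^2-q^2=1-\delta .
\]

\paragraph{Summing over phases.} Work on this event and let $T>25T_0$. Let $J$ be the last phase whose OFUL block is complete by time $T$. Then $25^JT_0\le T$, so
\[
\sum_{i\le J}5^i\sqrt{T_0}\le\tfrac54\sqrt T\qquad\text{and}\qquad2^{J+1}\le\max(25,25^J)\le T/T_0 .
\]
The regret has three parts.
\begin{itemize}
\item Since $25<2^{4.65}$ and $3.9^{4.65}<600$, the OFUL blocks with $i<k$ cost at most
\[
2\sum_{i<k}25^iT_0\le\frac{25^kT_0}{12}\le\frac{50\,T_0}{\gamma^{4.65}}.
\]
\item Since $m\le2\sqrt{T_0}$, the random arms cost at most $2\sum_{i\le J}5^im\le5\sqrt T$.
\item For $k\le i\le J+1$, let $\ell_i$ rounds of block $i$ be played by time $T$, and put $p=|\mathcal D_i|$. By \eqref{eq:active}, $p\ln(1+\ell_i/p)\le4d^*\ln(1+25T/d^*)$. So \eqref{eq:oful} bounds the cost of the block by $4F\sqrt{\ell_i}$. Using $\ell_i\le25^iT_0$ for $i\le J$ and $\ell_{J+1}\le T$, these blocks cost at most $4F(\tfrac54+1)\sqrt T=9F\sqrt T$.
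\end{itemize}
Their sum is the stated bound. \qed

\end{document}
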